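# Two Samples per Client Suffice: Polynomial-Time Federated Learning of Arbitrary Gaussian Mixtures with an Unknown Number of Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning of a Gaussian mixture whose components are shared by all clients but weighted differently by each. The means, covariances, weights and number of components are unknown, and neither separation nor a good initialization is assumed. For pooled data, this problem is intractable under standard lattice assumptions. We prove that client heterogeneity removes this barrier. If the second-moment matrix of the clients' weights is well conditioned, our algorithm `FedPair` learns the mixture in total variation from **two samples per client**, in time polynomial in the dimension and in an upper bound on the number of components. The server uses only averages of bounded statistics. When the components have non-negligible weight and satisfy an identifiability condition that allows constant overlap, the algorithm also recovers their number and all their parameters.

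## 1 Introduction

Consider a fleet of machines, each running in a few of many possible regimes. The manufacturer wants a catalogue of these regimes but does not know how many there are. Regimes differ in their correlations as well as their means. No machine sees all of them, and raw measurements cannot leave the site.

Ibrahim, Gebraeel and Xie (2026) model this as federated learning of a Gaussian mixture model (GMM) with shared components and client-specific weights. Their `FedGEM` algorithm infers the global number $K$ of components. Its GMM guarantees require identity covariances, fixed weights, known local cluster counts, well-separated means, and an initialization near the truth. They list anisotropic components, trainable weights and weaker assumptions as open directions.

Dropping all these requirements looks hopeless, because learning general GMMs is computationally hard even when all samples are in one place (Diakonikolas et al., 2017; Bruna et al., 2021). Pooling, however, forgets which samples came from the same client. This paper shows that **this information is enough to make the problem tractable**.

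**Contributions.**

1. We learn GMMs with **arbitrary covariances, without separation or initialization**, in time polynomial jointly in the dimension and a bound on $K$ (Theorem 2). Each client needs two samples. With one sample per client, or with identical clients, the known hardness results apply.
2. We show that a client can then personalize the model from a number of local samples independent of the dimension (Theorem 3).
3. We recover $K$, the means, the covariances and the local weights under an identifiability condition (Theorem 4). It holds whenever some classifier is 95% accurate on every component.
4. These results follow from a general algorithm that converges globally and certifies its own accuracy (Theorem 1). Training can be made locally differentially private.

## 2 Related Works

**Federated Mixture Models and Clustering.** Shared components with local weights were studied by Marfoq et al. (2021), whose analysis gives convergence to stationary points. Dennis et al. (2021) showed that heterogeneity weakens the separation needed by federated $k$-means. Su et al. (2022) use clients with two samples, together with data-rich clients, for mixed regression.

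**Centralized Learning of GMMs.** For identity covariances, polynomial time is now known (Liu & Li, 2022; Diakonikolas & Kane, 2024; Tuan & Hiep, 2026). For general covariances, worst-case algorithms have an exponent that grows with $K$ (Moitra & Valiant, 2010; Chen et al., 2024). Ge et al. (2015) obtain polynomial time for smoothed parameters in dimension $\Omega(K^2)$. Remark 2 recalls the lower bounds.

**Grouped and Multi-View Samples.** Grouped samples make nonparametric mixtures identifiable and consistently estimable (Vandermeulen & Scott, 2019; Ritchie et al., 2020). Spectral methods are efficient when the components have well-conditioned means under a feature map fixed in advance (Anandkumar et al., 2012; Song et al., 2014). Theorem 2 needs no such condition. To our knowledge, no polynomial-time algorithm for worst-case GMMs was known from groups of any constant size.

**Origins of the Techniques.** Linear state updates learned from moments come from Hsu et al. (2012) and Hefny et al. (2015). Liu and Moitra (2025) and Golowich et al. (2025) solve convex programs while sampling to control error accumulation. The latter also enlarge a test set using the elliptical potential argument of Dani et al. (2008). Both query the target on chosen prefixes, which is impossible here. We instead turn least-squares residuals into statistics that clients can evaluate on their own samples. Gradual noising was applied to GMMs by Chen et al. (2024) and Gatmiry et al. (2024). Our treatment of scales resembles the recursive preconditioning of Kamath et al. (2019).

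## 3 Problem Setting

There are $K$ unknown distributions $P_1,\dots,P_K$, with vector of densities $p=(p_1,\dots,p_K)^\top$. Only an upper bound $r\ge K$ is known.

**Assumption 1 (Shared Components).** Each client has a weight vector $\pi$ in the probability simplex, drawn independently from a fixed unknown distribution. Given $\pi$, its two samples are independent with law $P_\pi=\sum_k\pi_kP_k$.

Let $w=\mathbb E\pi$, $D=\operatorname{diag}(w)$ and $W=\mathbb E\pi\pi^\top$. We discard components with $w_k=0$. The pooled law is $\bar P=\sum_kw_kP_k$, with density $\bar p$. We always have $W\mathbf 1=w$ and, by Jensen's inequality, $W\preceq D\preceq I$.

**Assumption 2 (Heterogeneity).** $W\succeq\sigma D$ for a known $\sigma\in(0,1]$.

**Remark 1.** Assumption 2 concerns only the weights, and it covers the usual models of heterogeneity.

- If each client holds one cluster, then $\sigma=1$.
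- Dirichlet weights with total concentration $\alpha_0$ give $\sigma=1/(1+\alpha_0)$.
- If each client holds $j<K$ uniformly random clusters with equal weights, then $\sigma=\frac{K-j}{j(K-1)}\ge K^{-2}$.
- With finitely many data-rich clients, repeatedly pick a random client and use a fresh pair of its samples. Then $\sigma>0$ is possible exactly when their weight vectors span $\mathbb R^K$.

We call $A\in\mathbb R^{r\times K}$ a *factor* if $A^\top A=W$. Then $\|A\|\le1$, and the singular values of $AD^{-1/2}$ lie in $[\sqrt\sigma,1]$. Diagonal matrices commute with $D$, so
$$\|A\Delta A^+\|\le\sigma^{-1/2}\|\Delta\|\quad\text{for every diagonal }\Delta.\tag{1}$$

Linear maps carry the operator norm, and matrices treated as vectors carry the Frobenius norm. We write $\|g\|_1=\int\|g\|$. *Cost* bounds the number of clients, the communication, and the expected time for training and for using the output. We work in real arithmetic with the usual primitives: random draws, elementary functions, the normal distribution function and eigendecompositions.

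## 4 Overview of `FedPair` Algorithm

We first treat samples that are sequences $\xi=(\xi_1,\dots,\xi_T)\in\Omega^T$. Section 5 puts Gaussian samples in this form.

**Assumption 3 (Linear Conditionals).** The following are known:

- a probability measure $\nu$ on $\Omega$;
- a map $\chi:\Omega\to\mathbb R^m$ with $\chi_1\equiv1$ and $\mathbb E_\nu\chi\chi^\top=I$;
- features $\phi_t=\phi_t(\xi_{<t})\in\mathbb R^{m'}$;
- a closed convex set $\mathcal B\ni e_1$ such that $\langle b,\chi\rangle$ is a probability density with respect to $\nu$ for each $b\in\mathcal B$.

Under $P_k$, the conditional density of $\xi_t$ is
$$\ell_{t,k}=\langle\Theta_{t,k}\phi_t,\chi(\xi_t)\rangle,$$
where $\Theta_{t,k}$ is unknown and $\Theta_{t,k}\phi_t\in\mathcal B$ for every prefix. The quantities $T,m,m',\|\chi\|,\|\phi_t\|,\|\Theta_{t,k}\|$ are at most $\Lambda$. Sampling $\nu$, evaluating $\chi$ and $\phi_t$, and projecting onto $\mathcal B$ take time $\Lambda^{O(1)}$.

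The vector of component likelihoods evolves linearly along a sequence. The server learns this evolution only in the directions it has measured, so running the learned recursion forward could amplify errors exponentially. It therefore fits the whole trajectory by least squares and penalizes unmeasured directions. A small residual certifies accuracy. A large residual tells the server what to measure next.

The algorithm runs in rounds and has three small parameters $\alpha,\gamma,\lambda$.

### 4.1 Client Computations

A *probe* at step $t$ is a randomized function of $\xi_{<t}$ with values in $[-1,1]$. The server keeps a list $\mathcal F_t$ of probes for each $t$, initially empty. Let $g(\xi)$ be the vector consisting of the constant $1$ and all entries of $f\phi_t$ and $f\chi(\xi_t)$, for $t\le T$ and $f\in\mathcal F_t$.

Each round uses fresh clients. A client with samples $\xi,\xi'$ sends $g(\xi)g(\xi')^\top$, using independent randomness for the two samples. The expected message is
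$$\Gamma=C^\top WC,\qquad\text{where row $k$ of $C$ is }\mathbb E_{P_k}g^\top.$$

### 4.2 Server Computations

**Coordinates.** The server averages the messages. It writes the nearest positive semidefinite matrix of rank at most $r$, in Frobenius norm, as $V^\top V$, where $V$ has $r$ rows. For some factor $A$, the matrix $V$ approximates $AC$. Its columns therefore give estimates $\hat a,\hat Z(f),\hat Y(f)$ of
$$a=A\mathbf 1,\qquad Z(f)=A\big[\mathbb E_{P_k}f\phi_t^\top\big]_{k\le K},\qquad Y(f)=A\big[\mathbb E_{P_k}f\chi(\xi_t)^\top\big]_{k\le K}.$$

**Regression.** Treating these matrices as vectors and summing over $f\in\mathcal F_t$, set
$$\Psi_t=\lambda I+\sum_f\hat Z(f)\hat Z(f)^\top,\qquad \hat B_t=\sum_f\hat Y(f)\hat Z(f)^\top\Psi_t^{-1},\qquad U_t=\sqrt\lambda\,\Psi_t^{-1/2}.$$
Thus $\hat B_t$ maps $r\times m'$ matrices to $r\times m$ matrices.

**Sampler.** The server defines a law $Q$ on $\Omega^T$ through conditional densities $q_t=q_t(\xi_t\mid\xi_{<t})$. Given $\xi_{\le t}$, where $0\le t\le T$, it chooses $v_0,\dots,v_t\in\mathbb R^r$ to minimize the sum of the squared norms of
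$$
\begin{aligned}
x_0&=v_0-\hat a,\\
x_j&=v_j-\hat B_j(v_{j-1}\phi_j^\top)\,\chi(\xi_j)/q_j &&(1\le j\le t),\\
y_j&=U_j(v_{j-1}\phi_j^\top)&&(1\le j\le\min\{t+1,T\}).
\end{aligned}\tag{2}
$$
Let $J_t^2$ be the minimum and $\hat\zeta_t$ the optimal $v_t$.

For $t<T$, put $\beta=\hat B_{t+1}(\hat\zeta_t\phi_{t+1}^\top)^\top\hat a$. Let $b$ be the projection of $\beta/\beta_1$ onto $\mathcal B$, or $e_1$ if $\beta_1\le0$. The next conditional density is
$$q_{t+1}=\alpha+(1-\alpha)\langle b,\chi\rangle.$$
Every $b\in\mathcal B$ equals $\int\chi\langle b,\chi\rangle\,d\nu$, so $b_1=1$ and $\|b\|\le\Lambda$. Hence $q_{t+1}\le\Lambda^2$, and it can be sampled by rejection.

**Stopping.** Let $J=\sum_tJ_t$. By simulation, the server estimates $\mathbb E_Q\min\{1,J\}$ to within $\gamma$. If the estimate is at most $2\gamma$, it returns $Q$, its density $q$, and $\hat u=q\,\Pi\hat\zeta_T$. Here $\Pi$ projects onto the ball of radius $\vartheta=4r/\varepsilon$.

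**New probes.** Otherwise, for every $t$ and $j\ge1$, it takes the optimal residuals in (2) and forms the matrices
$$\frac{\alpha\,x_j\chi(\xi_j)^\top}{\Lambda q_jJ_t}\qquad\text{and}\qquad\frac{y_j}{J_t},\tag{3}$$
with $0/0=0$. Each entry is a function of $\xi$ bounded by $1$. It defines a probe at step $j$: complete the given prefix $\xi_{<j}$ using the current sampler, and evaluate the entry. All these probes are added to $\mathcal F_j$.

### 4.3 Convergence Analysis

**Theorem 1 (Global Convergence).** *Suppose Assumptions 1–3 hold and $\Lambda\ge\max\{2,r,1/\sigma,1/\varepsilon\}$. For suitable $\alpha,\gamma,\lambda=\Lambda^{-O(1)}$, `FedPair` has cost $\Lambda^{O(1)}$. With probability at least $1-\varepsilon$, its output satisfies*
$$\|q-\bar p\|_1\le\varepsilon,\qquad\|\hat u-Ap\|_1\le\varepsilon$$
*for some factor $A$. There is an absolute constant $C_0\ge3$ such that this remains true if the samples come from components within total variation $\Lambda^{-C_0}$ of the $P_k$.* (Proof in Appendix B.1.)

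## 5 `FedPair` for GMMs with Arbitrary Covariances

**Model Setup.** Let $P_k=N(\mu_k,\Sigma_k)$ on $\mathbb R^d$, where $\|\mu_k\|\le\kappa$ and $\kappa^{-1}I\preceq\Sigma_k\preceq\kappa I$ for a known $\kappa\ge2$. A client turns a sample into a sequence by adding a large amount of Gaussian noise and removing it in small steps. Appendix A.1 shows that this sequence satisfies Assumption 3 to the accuracy that Theorem 1 requires. This leads to our main result.

**Theorem 2 (Learning Arbitrary GMMs).** *Suppose Assumptions 1 and 2 hold. With probability at least $1-\varepsilon$, the server obtains a sampler within total variation $\varepsilon$ of $\bar P$, and functions $\hat p:\mathbb R^d\to[0,\infty)$ and $\hat u:\mathbb R^d\to\mathbb R^r$ with*
$$\|\hat p-\bar p\|_1\le\varepsilon,\qquad\|\hat u-Ap\|_1\le\varepsilon$$
*for some factor $A$. The cost is*

*(a) $\operatorname{poly}(d,r,1/\sigma,1/\varepsilon,\kappa)$, with no lower bound on the weights;*

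*(b) $\operatorname{poly}(d,r,1/\sigma,1/\varepsilon,1/\omega,\log\kappa)$, if all $w_k\ge\omega$ for a known $\omega$.*

(Proof in Appendix B.2.)

**Remark 2 (Neither the second sample nor heterogeneity can be dropped).** With one sample per client, or with constant $\pi$, the data are independent draws from $\bar P$. For $d\ge\operatorname{poly}(K)$, statistical query algorithms then need $2^{d^{\Omega(1)}}$ queries or precision $d^{-\Omega(K)}$ (Diakonikolas et al., 2017). Polynomial-time density estimation would also break standard lattice assumptions (Bruna et al., 2021; Gupte et al., 2022). These lower bounds hold with $\kappa\le\operatorname{poly}(d,K)$. Every mixture is the pooled law of clients holding one cluster each, for which $\sigma=1$. Theorem 2(a) therefore learns those same instances in polynomial time from two samples per client.

Every client's density is a linear functional of $Ap$. This gives personalization even when the components cannot be identified.

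**Theorem 3 (Personalization).** *In the setting of Theorem 2(b), training at polynomial cost gives the following guarantee. A client with any weight vector $\pi$ and $\operatorname{poly}(r,1/\sigma,1/\omega,1/\varepsilon)$ local samples can compute in polynomial time, with probability at least $1-\varepsilon$, a sampler within total variation $\varepsilon$ of $P_\pi$.* (Proof in Appendix B.3.)

Counting components requires a further condition, since two nearly identical components cannot be told from one.

**Assumption 4 (Identifiability).** For a known $\rho>0$ and all affine functions $g_1,\dots,g_K$,
$$\Big\|\sum_kg_kp_k\Big\|_1\ge\rho\max_k\|g_k\|_{L^2(P_k)}.$$

**Remark 3.** Suppose some partition $\mathcal R_1,\dots,\mathcal R_K$ of $\mathbb R^d$ has $P_k(\mathcal R_k)\ge0.95$ for every $k$. Then Assumption 4 holds with $\rho=1/8$. Indeed, a Gaussian variable $g$ has $\mathbb Eg^4\le3(\mathbb Eg^2)^2$, so $\mathbb E|g|\ge(\mathbb Eg^2/3)^{1/2}$ by Hölder's inequality. Hence
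$$\Big\|\sum_kg_kp_k\Big\|_1\ge\sum_k\Big(\int|g_k|p_k-2\int_{\mathcal R_k^c}|g_k|p_k\Big)\ge\Big(\tfrac1{\sqrt3}-2\sqrt{0.05}\Big)\sum_k\|g_k\|_{L^2(P_k)}.$$

**Theorem 4 (Number of Clusters and Parameters).** *Suppose Assumptions 1, 2 and 4 hold and all $w_k\ge\omega$. Each of the following succeeds with probability at least $1-\varepsilon$.*

*(a) The server finds $K$ exactly, at cost $\operatorname{poly}(d,r,1/\sigma,1/\omega,1/\rho,1/\varepsilon,\log\kappa)$.*

*(b) With $\kappa$ in place of $\log\kappa$ in this bound, it finds all $\mu_k$ and $\Sigma_k$ to within $\varepsilon$, up to relabeling.*

*(c) A client with $\operatorname{poly}(r,1/\rho,1/\varepsilon)$ local samples then finds its own $\pi$ to within $\varepsilon$.*

(Proof in Appendix B.4.)

## 6 Conclusions

Heterogeneous weights make arbitrary Gaussian mixtures learnable in polynomial time, and two samples per client are enough to exploit them. No separation, initialization or local cluster count is needed for density estimation. The number of clusters and their parameters can also be recovered when they are identifiable. The results are theoretical, and Appendix C discusses their limitations.

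## Appendix A. Supplementary Theoretical Results and Analysis

### A.1 Verifying Assumption 3 for GMMs

Write $P_k^s=N(\mu_k,\Sigma_k+sI)$. A *frame* is a pair $(c,F)$ with $c\in\mathbb R^d$ and $F\succ0$. It is *$L$-good for $k$ at level $s$* if
$$\Sigma_k+sI\preceq F\preceq L(\Sigma_k+sI),\qquad\|F^{-1/2}(c-\mu_k)\|\le1.$$
An *$L$-atlas* at level $s$ is a list containing an $L$-good frame for every $k$. The server need not know which frame is good for which component.

**Proposition 1 (Learning from Atlases).** *Let $0<s\le\kappa^2$. Suppose the server has an $L$-atlas of at most $n$ frames at every level $s'\ge s$. Then it can produce the outputs of Theorem 2 for the components $P_k^s$, at cost polynomial in*
$$N=d+n+L+r+1/\sigma+1/\varepsilon+\log(\kappa^2/s).$$

*Proof.* Fix the integer $p_0=\lceil3C_0\rceil+6$. Then let $T=\lceil N^C\rceil$, with $C$ a sufficiently large constant depending on $p_0$. Call a quantity *negligible* if it is at most $T^{O(1)}e^{-\Omega(\log^2T)}$.

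**Encoding.** Let $s_1>\dots>s_T=s$ be a geometric sequence with $s_1=\kappa^2e^{\log^2T}$. Then $h:=1-s_t/s_{t-1}\le(N+\log^2T)/(T-1)$. Given a sample $X$, draw independent standard Gaussian vectors $z,\xi_2,\dots,\xi_T$, and set
$$X_T=X+\sqrt s\,z,\qquad X_{t-1}=X_t-\sqrt{hs_{t-1}}\,\xi_t,\qquad\xi_1=X_1/\sqrt{s_1}.$$
Each $X_t$ is a linear function of $\xi_{\le t}$.

Under component $k$, we have $X_t\sim P_k^{s_t}$, and $\xi_1$ is within negligible total variation of $N(0,I)$. For $t\ge2$ put $S=\Sigma_k+s_{t-1}I$. Gaussian conditioning gives
$$\xi_t\mid\xi_{<t}\ \sim\ N\big(\mu,\ I-hs_{t-1}S^{-1}\big),\qquad\mu=-\sqrt{hs_{t-1}}\,S^{-1}(X_{t-1}-\mu_k).\tag{4}$$

Let $(c,F)$ be good for $k$ at level $s_{t-1}$, and put $y=F^{-1/2}(X_{t-1}-c)$. Under component $k$, the vector $y$ is Gaussian with mean of norm at most $1$ and covariance at most $I$. So it lies in $\Omega=[-\log T,\log T]^d$ except with negligible probability.

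We have $hs_{t-1}S^{-1}\preceq hI$ and $\|\mu\|\le\sqrt{hL}\,(\|y\|+1)$. The log-density $\psi(y,\xi)$ of (4) relative to $N(0,I)$ is a quadratic polynomial in $(y,\xi)$. On $\Omega\times\Omega$,
$$|\psi|\le hd+h\|\xi\|^2+2\|\mu\|\|\xi\|+\|\mu\|^2\le T^{-1/3}.$$

**An exactly linear model.** Let $\nu$ be $N(0,I)$ conditioned on $\Omega$. Let $\chi$ list the products of univariate $\nu$-orthonormal polynomials of total degree at most $2p_0$. The univariate coefficients are bounded in terms of $p_0$, because each marginal density is bounded below on $[-1,1]$. Hence $m\le(d+1)^{2p_0}$ and $\|\chi\|\le T^{1/4}$ on $\Omega$. We may therefore take
$$\mathcal B=\{b:\ b_1=1,\ \|b-e_1\|\le T^{-1/4}\}.$$

Let $\mathcal T=\sum_{i\le p_0}\psi^i/i!$ and define
$$\ell(y,\xi)=1+\mathcal T(y,\xi)-\int\mathcal T(y,\cdot)\,d\nu.$$
This is a polynomial of degree at most $2p_0$, and $|\ell-1|\le4T^{-1/3}$ on $\Omega\times\Omega$. Thus $\ell=\chi(\xi)^\top\Theta\chi(y)$, where Parseval's identity gives $\|\Theta\|\le2$ and $\Theta\chi(y)\in\mathcal B$ for all $y\in\Omega$.

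Let $\phi_t$ concatenate, over all frames at level $s_{t-1}$, the value of $\chi$ at $F^{-1/2}(X_{t-1}-c)$ clipped coordinatewise to $\Omega$. Let $\Theta_{t,k}$ be $\Theta$ on the block of the good frame and zero elsewhere. Take $\ell_{1,k}=1$. These choices define components satisfying Assumption 3 with $\Lambda=T$.

**Approximation error.** For $y\in\Omega$, both (4) and $N(0,I)$ put negligible mass outside $\Omega$. So $\int e^\psi d\nu$ differs negligibly from $1$. Also $|\mathcal T-e^\psi|\le T^{-(p_0+1)/3}$. The kernels (4) and $\ell\,d\nu$ are therefore within total variation $O(T^{-(p_0+1)/3})$.

Coupling step by step, the true and linear sequence laws are within $T^{-C_0}$. Clients clip their sequences to $\Omega^T$, which cannot increase this distance. Apply Theorem 1 with accuracy $1/T$.

**Decoding.** The sampler returns $X_T$. The map $\xi\mapsto(X_T,\xi_2,\dots,\xi_T)$ is a linear bijection, and it sends the unclipped law of component $k$ to $P_k^s\otimes N(0,I)$.

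Write $q\,d\nu^T$ and $\hat u\,d\nu^T$ as Lebesgue densities in these coordinates. Divide by the standard Gaussian density of $(\xi_2,\dots,\xi_T)$, and fix those variables at one Gaussian draw. This gives two functions of $X_T$. By Fubini's theorem, their expected $L^1$ errors are $O(1/T+rT^{-C_0})$. Markov's inequality completes the proof. ∎

### A.2 Constructing Atlases

The next result turns a learned model into an atlas whose quality does not depend on the atlas used to learn it.

**Proposition 2 (Refreshing an Atlas).** *Suppose all $w_k\ge\omega$. Let $\delta\in(0,1)$ and $n=\lceil(2/\omega)\log(4r/\delta)\rceil$. There is $L_0=\operatorname{poly}(d,r,n,1/\sigma)$ with the following property. Suppose the server has an $L$-atlas of at most $n$ frames at level $s$, and the outputs of Proposition 1 at a sufficiently small accuracy $\varepsilon'=1/\operatorname{poly}(L,d,r,n,1/\sigma,1/\delta)$. Then, in polynomial time and with probability at least $1-\delta$, it can compute an $L_0$-atlas of at most $n$ frames at level $s$.*

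*Proof.* In this proof $p_l$ is the density of $P_l^s$, $S_l=\Sigma_l+sI$, and $u=Ap$. The symbol $\mathcal P$ denotes a polynomial in $d,r,1/\sigma,1/\omega$. It may change from line to line but never depends on $L$.

The server draws two batches of $n$ points from its sampler. At a loss of $2n\varepsilon'\le\delta/2$ in probability, we treat them as draws from $\sum_kw_kP_k^s$.

**Local smoothness.** Fix $k$, let $x\sim P_k^s$, and put $M_l=\|S_l^{-1/2}(x-\mu_l)\|^2$. Each of the following two events has probability at least $0.9$:
$$S_k\preceq100r^2M_lS_l\ \text{ for all }l,\qquad\qquad\sum_lp_l(x)e^{M_l/(4d)}\le20r\,p_k(x).\tag{5}$$
For the first, project $S_l^{-1/2}(x-\mu_l)$ onto its direction of largest variance. The projection is within $1/(10r)$ standard deviations of zero with probability at most $1/(10r)$.

For the second, the left side divided by $p_k(x)$ has expectation $K(1-\frac1{2d})^{-d/2}\le2r$. Its term $l=k$ also gives $M_k\le4d\log(20r)$.

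Let $v\in\mathbb C^d$ satisfy $\|S_k^{-1/2}v\|\le1/(100rd)$. By (5), $\|S_l^{-1/2}v\|\le\sqrt{M_l}/(10d)$. Hence $|p_l(x+v)|\le p_l(x)e^{M_l/(4d)}$, and
$$\|u(x+v)\|\le20r\,p_k(x),\qquad\|u(x)\|\ge\sqrt{\sigma\omega}\,p_k(x).\tag{6}$$
By Cauchy's estimates, the derivatives of order at most three of $v\mapsto u(x+S_k^{1/2}v)/\|u(x)\|$ are bounded by $\mathcal P$ for $\|v\|\le1/(200rd)$.

**Candidate frames.** Let $(c,F)$ be $L$-good for $k$, and set $G(v)=u(x+F^{1/2}v)/\|u(x)\|$. For each fixed $v$,
$$\mathbb E_x\frac{\|(\hat u-u)(x+F^{1/2}v)\|}{p_k(x)}\le\varepsilon'.$$
So with probability at least $0.9$, the $O(d^2)$ evaluations needed for first and second finite differences all have error $O(d^2\varepsilon')p_k(x)$. Choose the step size $1/\operatorname{poly}(L,\mathcal P)$, and then $\varepsilon'$ small enough. We obtain estimates $\hat G_i,\hat G_{ij}\in\mathbb R^r$ of $\partial_iG(0),\partial_{ij}G(0)$, each accurate to $1/(2d^2)$.

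Maximize $\log\det V$, to additive error $1$, over the convex set
$$0\prec V\preceq I,\qquad\big\|(\hat G_1,\dots,\hat G_d)V^{1/2}\big\|_F\le1,\qquad\Big\|\sum_{i,j}V_{ij}\hat G_{ij}\Big\|\le1.$$
Call the solution $V^*$, and put $S^*=F^{1/2}V^*F^{1/2}$. Using true derivatives changes each of the two norms by at most $1/2$. We claim that $S_k/\mathcal P\preceq S^*\preceq\mathcal PS_k$.

For the upper bound, put $z=S_k^{-1}(x-\mu_k)$. Then $\nabla p_k=-p_kz$ and $\nabla^2p_k=p_k(zz^\top-S_k^{-1})$. Apply row $k$ of $A^+$, whose norm is at most $(\sigma\omega)^{-1/2}$, to the two constraints. With (6), this gives
$$z^\top S^*z\le\mathcal P,\qquad|z^\top S^*z-\operatorname{tr}(S_k^{-1}S^*)|\le\mathcal P.$$
Hence $S^*\preceq\mathcal PS_k$.

For the lower bound, the derivative estimates make $V=F^{-1/2}S_kF^{-1/2}/\mathcal P$ feasible. Let $\theta$ be the largest eigenvalue of $(V^*)^{-1}V$. The feasible matrix $(dV^*+V)/(d+1)$ has determinant at least $e^{-1}(1+\theta/d)\det V^*$. Near-optimality forces $\theta\le e^2d$, which proves the claim.

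Together with the bound on $M_k$, this shows that $(x,\mathcal PS^*)$ is $L_1$-good for $k$, for some $L_1=\operatorname{poly}(d,r,1/\sigma,1/\omega)$. This holds with probability at least $1/2$ over $x\sim P_k^s$.

The server runs this computation for every frame and every point of the first batch, discarding runs that fail or exceed the time bound. It obtains at most $n^2$ candidates. They form an $L_1$-atlas except with probability $re^{-n\omega/2}\le\delta/4$.

**Reducing the list.** For each point $x$ of the second batch, let $\mathcal I(x)$ be the set of candidates with $\|F^{-1/2}(x-c)\|\le5\sqrt d$. If it is nonempty, put $F_x=(\sum_{\mathcal I(x)}F^{-1})^{-1}$.

Let $x\sim P_k^s$. With probability at least $15/16$ we have $M_k\le16d$. Then the good candidate lies in $\mathcal I(x)$, so $F_x\preceq L_1S_k$.

Put $L_2=1600dn^4$. A candidate violating $S_k\preceq L_2F$ lies in $\mathcal I(x)$ with probability at most $4\sqrt{d/L_2}=1/(10n^2)$. If no such candidate does, then $S_k\preceq n^2L_2F_x$.

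So with probability at least $1/2$, the frame $(x,16dn^2L_2F_x)$ is $L_0$-good for $k$, where $L_0=16dn^2L_1L_2$. These frames cover all $k$ except with probability $\delta/4$. ∎

### A.3 Differential Privacy

Let $n_g$ be the length of $g$. Each client sends one message, with $n_g^2$ entries in $[-\Lambda^2,\Lambda^2]$ whatever its data. Adding Laplace noise of scale $2\Lambda^2n_g^2/\varepsilon_0$ to each entry makes the message $\varepsilon_0$-differentially private (Dwork & Roth, 2014).

The analysis uses only the accuracy of the averages, and the points in Proposition 2 are synthetic. The extra round in Theorem 4 also uses bounded statistics. All server-side guarantees therefore hold under local $\varepsilon_0$-differential privacy, at a cost that is also polynomial in $1/\varepsilon_0$.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Set $\alpha=\Lambda^{-12}$. We choose $\gamma$, then $\lambda\le\gamma^2$, and finally a tolerance $\tau$, each a fixed negative power of $\Lambda$. Assume for now that every averaged message is within $\tau$ of $\Gamma$ entrywise, and that every stopping estimate is accurate.

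**Step 1: Accuracy of the regression.** Fix a round and let $\tilde\Gamma=V^\top V$. Since $\Gamma$ is positive semidefinite of rank at most $r$, we have $\|\tilde\Gamma-\Gamma\|_F\le2n_g\tau$. Write $\|\cdot\|_*$ for the nuclear norm. For any factor $A_0$, minimizing over orthogonal $O$ gives
$$\min_O\|V-OA_0C\|_F^2=\operatorname{tr}\tilde\Gamma+\operatorname{tr}\Gamma-2\|\tilde\Gamma^{1/2}\Gamma^{1/2}\|_*\le\|\tilde\Gamma^{1/2}-\Gamma^{1/2}\|_F^2\le\|\tilde\Gamma-\Gamma\|_*.$$
The last inequality holds for any two positive semidefinite matrices (Powers & Størmer, 1970). So for $\tau$ small enough, some factor $A$ satisfies
$$\|V-AC\|_F^2\le2\sqrt{2r}\,n_g\tau\le\lambda/4.\tag{7}$$
We use this $A$ throughout the round.

Define
$$B_t(Z)=\sum_kAe_ke_k^\top A^+Z\,\Theta_{t,k}^\top.$$
Replacing $A$ by $AD^{-1/2}$ leaves this map unchanged, so $\|B_t\|\le\Lambda\sigma^{-1/2}\le\Lambda^2$. Since $\mathbb E_{P_k}[\chi(\xi_t)\mid\xi_{<t}]=\Theta_{t,k}\phi_t$, every probe satisfies $Y(f)=B_tZ(f)$.

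Stack the vectors $\hat Z(f)$ and $\hat Y(f)$ as columns of $\hat Z$ and $\hat Y$. By (7), $\|\hat Y-B_t\hat Z\|\le\Lambda^2\sqrt\lambda$. Moreover,
$$B_t-\hat B_t=\big(\lambda B_t-(\hat Y-B_t\hat Z)\hat Z^\top\big)\Psi_t^{-1}.$$
Both $\sqrt\lambda\,\Psi_t^{-1/2}$ and $\hat Z^\top\Psi_t^{-1/2}$ have norm at most $1$. Hence
$$B_t-\hat B_t=E_tU_t\quad\text{for some }E_t\text{ with }\|E_t\|\le2\Lambda^2.\tag{8}$$

**Step 2: Stability of the true recursion.** Let $R_{t,k}=\prod_{j\le t}\ell_{j,k}/q_j$, the likelihood ratio of $P_k$ to $Q$ on the prefix. Put $\zeta_t=AR_t$ and $\bar R_t=\langle w,R_t\rangle$. Then $\zeta_0=a$ and $\zeta_j=G_j\zeta_{j-1}$, where
$$G_jv=B_j(v\phi_j^\top)\chi(\xi_j)/q_j=A\operatorname{diag}_k(\ell_{j,k}/q_j)A^+v.$$
Define
$$H=1+\sum_k\ \sum_{0\le j<t\le T}\ \prod_{i=j+1}^t\ell_{i,k}/q_i.$$
Each product has mean $1$ under $Q$, however inaccurate $Q$ may be. Therefore, using (1),
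$$\mathbb E_QH\le2\Lambda^3,\qquad\|G_t\cdots G_{j+1}\|\le\sigma^{-1/2}H,\qquad\|\zeta_t\|\le H.\tag{9}$$

**Step 3: The output is accurate when the algorithm stops.** By (8), the minimizer of (2) satisfies
$$v_j-\zeta_j=G_j(v_{j-1}-\zeta_{j-1})+x_j-E_j(y_j)\chi(\xi_j)/q_j.$$
Here $\|x_j\|,\|y_j\|\le J_t$, $q_j\ge\alpha$, and $\|v_0-\zeta_0\|\le J_t+\sqrt\lambda$. Unrolling the recursion with (9) gives
$$\|\hat\zeta_t-\zeta_t\|\le\Lambda^{O(1)}H(J+\sqrt\lambda).\tag{10}$$

Let $\bar b\in\mathcal B$ be the coefficient vector of the conditional law of $\xi_{t+1}$ under $\bar P$. Since $A^\top a=w$,
$$\bar R_t\bar b=\sum_kw_kR_{t,k}\Theta_{t+1,k}\phi_{t+1}=B_{t+1}(\zeta_t\phi_{t+1}^\top)^\top a.$$
By (7)–(10) and $\|y_{t+1}\|\le J_t$, the error $\|\beta-\bar R_t\bar b\|$ also obeys a bound of the form (10).

On stopping, $\mathbb E_Q\min\{1,J\}\le3\gamma$. By Markov's inequality, outside an event of $Q$-probability $\alpha$, we have $H\le4\Lambda^3/\alpha$ and $J\le6\gamma/\alpha$. Choose $\gamma$ so that both errors are then at most $\alpha$ for all $t$.

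The inequality $\min\{xx',yy'\}\ge\min\{x,y\}\min\{x',y'\}$ for nonnegative numbers, applied at each step, yields
$$d_{TV}(Q,\bar P)\le\sum_{t<T}\mathbb E_Q\Big[\min\{1,\bar R_t\}\,d_{TV}\big(q_{t+1},\langle\bar b,\chi\rangle\big)\Big].$$
Consider a sequence outside the exceptional event. If $\bar R_t\le2\alpha$, the integrand is at most $2\alpha$. Otherwise $\beta_1\ge\bar R_t/2$, and
$$\|b-\bar b\|\le\|\beta/\beta_1-\bar b\|\le2\alpha(1+\Lambda)/\bar R_t.$$
By orthonormality, the two kernels are within $\alpha+\|b-\bar b\|/2$, so the integrand is at most $2\Lambda\alpha$. Adding the exceptional event,
$$\|q-\bar p\|_1\le6\Lambda^2\alpha\le\varepsilon.$$

For $\hat u$, put $\eta=Ap/\bar p$, with $\eta=0$ where $\bar p=0$. Then $\zeta_T=\bar R_T\eta$, and so $\|\Pi\zeta_T-\Pi\eta\|\le\vartheta|\bar R_T-1|$. Also
$$\mathbb E_{\bar P}\|\eta\|^2\le\sum_kw_k\int p_k^2/\bar p\le r,$$
so $\mathbb E_{\bar P}\|\Pi\eta-\eta\|\le r/\vartheta=\varepsilon/4$. Combining these bounds,
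$$\|\hat u-Ap\|_1\le\alpha+2\vartheta\alpha+2\vartheta\|q-\bar p\|_1+\varepsilon/4\le\varepsilon.$$

**Step 4: Every other round makes progress.** Let $\operatorname{res}(v)$ be the vector of residuals in (2), which is affine in $v$. Let $v^*$ be the minimizer. The normal equations give
$$\langle\operatorname{res}(v^*),\operatorname{res}(v)\rangle=J_t^2\quad\text{for every }v.$$
Take $v=(\zeta_0,\dots,\zeta_t)$ and write $z_j=\zeta_{j-1}\phi_j^\top$. By (8), its residuals are $a-\hat a$, $E_j(U_jz_j)\chi(\xi_j)/q_j$ and $U_jz_j$. Let $X_{j,t}$ and $X'_{j,t}$ be the two matrices in (3). Dividing by $J_t$,
$$J_t\le\sqrt\lambda+\frac\Lambda\alpha\sum_j\langle X_{j,t},E_jU_jz_j\rangle+\sum_j\langle X'_{j,t},U_jz_j\rangle.\tag{11}$$

Let $\varphi$ be an entry of $X_{j,t}$ or $X'_{j,t}$, and let $f$ be the probe it defines. The mean of $f$ on a prefix is $\mathbb E_Q[\varphi\mid\xi_{<j}]$, and $R_{j-1,k}$ is the likelihood ratio on that prefix. This gives the exact identity
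$$\mathbb E_Q[\varphi\,z_j]=A\big[\mathbb E_{P_k}f\phi_j^\top\big]_{k\le K}=Z(f).$$
Expand the inner products in (11) entrywise and take expectations. We obtain
$$\mathbb E_QJ\le\Lambda^{O(1)}\Big(\sqrt\lambda+\max_{j,f}\|U_jZ(f)\|\Big),\tag{12}$$
where $f$ ranges over the new probes at step $j$.

Let $\Psi_j^\circ=\lambda I+\sum_{f\in\mathcal F_j}Z(f)Z(f)^\top$, summed over the old probes. By (7), $\Psi_j^\circ\preceq2\Psi_j$. Suppose every new probe has $Z(f)^\top(\Psi_j^\circ)^{-1}Z(f)\le1$. Then $\|U_jZ(f)\|\le\sqrt{2\lambda}$. Choose $\lambda$ so that (12) then gives $\mathbb E_QJ\le\gamma$, in which case the algorithm stops.

Consequently, each round that does not stop at least doubles some $\det\Psi_j^\circ$ and decreases none. These determinants do not depend on the round's factor, since any two factors differ by an orthogonal matrix. Each round adds $\Lambda^{O(1)}$ probes, each with $\|Z(f)\|^2\le\Lambda^3$. After $i$ rounds without stopping,
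$$i\log2\le Trm'\log\big(1+i\Lambda^{O(1)}/\lambda\big).$$
Thus $i\le\Lambda^{O(1)}$.

**Step 5: Cost.** Cap the number of rounds at this bound, which does not involve $\tau$. Then $n_g\le\Lambda^{O(1)}$, so some $\tau=\Lambda^{-O(1)}$ ensures (7).

A probe is evaluated from the stored $\hat a,\hat B_t,U_t$ of the round that created it. It never calls earlier probes, so it takes time $\Lambda^{O(1)}$.

By Hoeffding's inequality, $\Lambda^{O(1)}$ clients and simulations per round suffice. With probability $1-\varepsilon$, all averages are then accurate to $\tau/2$ and all stopping estimates to $\gamma$. Finally, perturbing each component by $\tau/(8\Lambda^2)$ in total variation changes each entry of $\Gamma$ by at most $\tau/2$. This gives the constant $C_0$. ∎

### B.2 Proof of Theorem 2

Pinsker's inequality gives $d_{TV}(P_k^s,P_k)\le\sqrt d\,\kappa s$. It therefore suffices to learn the components $P_k^s$ to accuracy $\varepsilon/2$ at a level $s\le\varepsilon/(4rd\kappa)$.

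(a) The single frame $(0,(\kappa^2+s')I)$ is a $\kappa^3$-atlas at every level $s'$. Apply Proposition 1.

(b) The same frame is a $2$-atlas for $s'\ge\kappa^2$. An $L_0$-atlas at level $s'$ is a $2L_0$-atlas at every level in $[s'/2,s']$. Starting from $s'=\kappa^2$, apply Proposition 1 at level $s'/2$ with $L=2L_0$. Then apply Proposition 2 to obtain an $L_0$-atlas at that level, and repeat.

The target level is reached after $O(\log(rd\kappa/\varepsilon))$ stages. Divide the failure probability evenly among them. Neither $n$ nor $L_0$ grows between stages, so the total cost is as stated. ∎

### B.3 Proof of Theorem 3

Train to accuracy $\varepsilon'$ and let $\eta=Ap/\bar p$. Since $p_k\le\bar p/\omega$ and $W\preceq D$, we have $\|\eta\|\le\omega^{-1/2}$. Let $\hat\eta$ be the projection of $\hat u/\hat p$ onto the ball of that radius, or zero where $\hat p=0$. Then
$$\mathbb E_{\bar P}\|\hat\eta-\eta\|\le\|\hat u-Ap\|_1+3\omega^{-1/2}\|\hat p-\bar p\|_1\le4\varepsilon'\omega^{-1/2}.\tag{13}$$

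The client's density is $\bar p\langle h,\eta\rangle$, where $h=(A^+)^\top\pi$ and $\|h\|\le(\sigma\omega)^{-1/2}$. Consider the convex objective
$$h'\mapsto\mathbb E_{\bar P}\langle h',\eta\rangle^2-2\mathbb E_{P_\pi}\langle h',\eta\rangle.$$
Up to a constant, it equals $\mathbb E_{\bar P}\langle h'-h,\eta\rangle^2$.

The client substitutes $\hat\eta$ for $\eta$. It estimates the first term from the sampler and the second from its own data. Only the mean of a bounded vector in $\mathbb R^r$ needs local samples. By (13), $P_\pi\le\bar P/\omega$ and Hoeffding's inequality, the estimate has any desired inverse-polynomial accuracy, uniformly over $\|h'\|\le(\sigma\omega)^{-1/2}$.

The minimizer $\hat h$ over this ball thus makes $\bar p\langle\hat h,\hat\eta\rangle_+$ as close as desired in $L^1$ to the client's density. Draw from the sampler and accept with probability $\omega\sqrt\sigma\,\langle\hat h,\hat\eta\rangle_+\le1$. For sufficiently small inverse-polynomial errors, the acceptance rate is at least $\omega\sqrt\sigma/2$ and the accepted law is within $\varepsilon$ of $P_\pi$. ∎

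### B.4 Proof of Theorem 4

(a) For $c\in\mathbb R^K$, Assumption 4 gives
$$\mathbb E_{\bar P}\langle c,p/\bar p\rangle^2\ge\|\langle c,p\rangle\|_1^2\ge\rho^2\|c\|^2/r.$$
Hence $\mathbb E_{\bar P}\eta\eta^\top$ has rank $K$, and its nonzero eigenvalues are at least $\sigma\omega\rho^2/r$. Using (13) and its sampler, the server estimates this matrix to within a third of that bound. It then counts the eigenvalues above half of the bound.

(b) In this part, polynomial bounds may depend on $\kappa$. Write $\bar x=(1,x)$ and $\theta_k=[\Sigma_k^{-1}\mu_k,\,-\Sigma_k^{-1}]$, so that
$$\partial_jp_k=\sum_l\theta_{k,jl}\,\bar x_l\,p_k.\tag{14}$$
Let $f(x)=\hat\eta(x)\otimes\bar x$, set to zero outside a ball of sufficiently large polynomial radius. Let $\mathcal M$ be the matrix with rows $\mathbb E_{P_k}[\bar x_lf^\top]$, indexed by $(k,l)$.

With $\eta$ in place of $\hat\eta$ and no truncation, $\mathcal M$ equals
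$$\mathbb E_{\bar P}\big[((p/\bar p)\otimes\bar x)((p/\bar p)\otimes\bar x)^\top\big]\,(A\otimes I)^\top.$$
The $L^2(P_k)$ norm of an affine function is at least the norm of its coefficients divided by $\operatorname{poly}(\kappa)$. So Assumption 4, applied as in (a), bounds the first matrix below by $\rho^2I/\operatorname{poly}(r,\kappa)$. By Gaussian tails and (13), $\mathcal M$ has full row rank and an inverse-polynomial least singular value.

Run one more round with the bounded test functions $\bar x_lf(x)$ and $(f(x-\iota e_j)-f(x))/\iota$, for a small step $\iota$. Use rank $K$ in the coordinate step. By (7), for some invertible $K\times K$ matrix $A'$ with $A'^\top A'=W$, the server obtains
$$Z_l=A'\Big[\int\bar x_lf^\top p_k\Big]_{k\le K},\qquad Y_j=A'\Big[\int f^\top\,\frac{p_k(\cdot+\iota e_j)-p_k}{\iota}\Big]_{k\le K}$$
to any inverse-polynomial accuracy.

Since $\|\partial_j^2p_k\|_1\le2\kappa$, equation (14) gives
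$$Y_j=\sum_lB_{jl}Z_l+O(\iota\cdot\operatorname{poly}),\qquad B_{jl}=A'\operatorname{diag}_k(\theta_{k,jl})A'^{-1}.$$
The stacked matrices $Z_l$ form $(A'\otimes I)\mathcal M$, whose least singular value is inverse polynomial. Least squares therefore recovers all $B_{jl}$ to any inverse-polynomial accuracy.

The $\theta_k$ are separated. For $k\ne k'$, Assumption 4 and Pinsker's inequality give
$$\rho^2\le\|p_k-p_{k'}\|_1^2\le\int(p_k-p_{k'})\log\frac{p_k}{p_{k'}}\le\operatorname{poly}(d,\kappa)\,\|\theta_k-\theta_{k'}\|.$$

Draw a standard Gaussian matrix $G$. With probability $1-\varepsilon/4$, the eigenvalues $\langle G,\theta_k\rangle$ of $\sum_{j,l}G_{jl}B_{jl}$ have inverse-polynomial gaps. The condition number of $A'$ is at most $(\sigma\omega)^{-1/2}$. By the Bauer–Fike theorem and continuity, a sufficiently small perturbation moves each eigenvalue by at most this factor times its norm. The server thus obtains the sorted values $\langle G,\theta_k\rangle$ to any inverse-polynomial accuracy.

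Now increase one entry $G_{jl}$ by an inverse-polynomial amount small enough to preserve their order. The difference quotients give $\theta_{k,jl}$, with the same labeling of $k$ for every $(j,l)$. Recovering $(\mu_k,\Sigma_k)$ from $\theta_k$ loses only a polynomial factor.

(c) Put $g=p/\sum_lp_l$, which is bounded by $1$. Then $\mathbb E_{P_\pi}g=\mathcal H\pi$, where $\mathcal H=\int pp^\top/\sum_lp_l$. By Cauchy–Schwarz and Assumption 4, $\mathcal H\succeq\rho^2K^{-2}I$.

Use the densities from (b), at a sufficiently small inverse-polynomial error, to form $g$ and to estimate $\mathcal H$ by simulation. The client averages $g$ over its samples and solves the linear system. Hoeffding's inequality gives the stated sample size. ∎

## Appendix C. Limitations and Future Work

- **Size of the polynomials.** The exponents are absolute but large, and the algorithm needs polynomially many rounds. We make no claim about practical running time and report no experiments.
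- **Partial heterogeneity.** Assumption 2 fails when there are fewer distinct weight vectors than components. Components that always occur in fixed proportions form a pooled mixture and inherit its hardness. Intermediate cases are not addressed.
- **Dependence on scale.** The logarithmic dependence on $\kappa$ needs a lower bound on the pooled weights. Our parameter recovery is polynomial in $\kappa$.
- **Form of the output.** Without Assumption 4, the output is a sampler and a density estimate, and it need not itself be a Gaussian mixture.
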